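# The Limits of Simulatable Cell Suppression: Inexact Priors and Insiders

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A two-dimensional contingency table sorts $N$ individuals by two public attributes and reports how many people in each cell have a private Boolean trait. Cell populations are public, as are the row and column sums. An agency that does not wish to add noise can still protect people by suppressing cells.

Nabar and Mishra [11] put this practice on a rigorous footing. They call a table private if it barely moves the probability that any given individual has the trait. Their suppressor is *simulatable*: it decides on a cell without seeing its value, by estimating from a prior and from earlier releases how likely that value is to be unsafe.

Their guarantee rests on two assumptions, which they defend in their Section 4.3. The first is that the suppressor knows the data distribution, and they suggest that an agency can estimate it well. The second is that the attacker knows this distribution and nothing more, and they prove that no other prior earns a higher expected score.

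We ask how far these assumptions can be relaxed. How good must the agency's estimate be? What can be learned by an *insider*, a person in the table who knows only her own value? We work in the simplest setting of [11], with independent bits and a suppressor whose prior is uniform. Our contributions are the following.

- In Section 5, we show that if the prior probabilities are off by at most $\eta$, the algorithm of [11], run in a fixed order, can expose $\Omega(\eta^2N)$ individuals with any desired constant confidence. This holds for $C/\sqrt N\le\eta\le(\ln N)^{-19}$. An error of $o(N^{-1/2})$ is always harmless, so the worst-case tolerance of the algorithm is $\Theta(N^{-1/2})$.
- In Section 6, the prior is exactly right. We construct a private, simulatable release in which each of $N^{1/2-o(1)}$ individuals can compute the values of all the others from her own. The algorithm of [11] approves this release if it examines cells in an order that depends on earlier released values. With a fixed suppression pattern that is private more than half the time, no private output links even two people.

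Our tables are sparse and built for the purpose, and the constants are poor. The results limit what can be proved about the framework. They do not describe typical tables.

## 2 Related Work

Simulatability is due to Kenthapadi, Mishra and Nissim [8]. Later definitions that rely on the attacker's uncertainty include noiseless privacy [1], Pufferfish [9] and privacy with partial knowledge [4]. Song, Wang and Chaudhuri [12] bound the Pufferfish loss caused by a wrong prior by a max-divergence. This is of order $\eta N$ when all $N$ probabilities are off by $\eta$.

The general fragility of such definitions is well known. Dwork and Naor [5] defeat prior-to-posterior guarantees with tailored side information, and Steinke and Ullman [13] discuss the brittleness of distributional assumptions. Jarmin et al. [7] name both of our concerns, and note that under suppression a few people who reveal their data can sharply weaken the protection of others. If arbitrary functions may be published, the parities $X_1\oplus X_k$ give a folklore example. Our examples must use only the exact counts of one two-dimensional table, each approved before it is seen. We know of no earlier quantitative bounds for either question in this model.

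We borrow several ideas. The view of a table as a graph is classical [6]. Our probes imitate gradual release [10, 14], with other people's data as the noise. The first attack is an instance of the sensitivity of Bayesian optional stopping to the prior [3]. The second grows long chains by joins that succeed half the time, much as in linear optical computing [2].

## 3 Simulatable Suppressors Can Peek

This section is informal. Suppose that we can publish, one at a time, many values $x+Z$, where $x$ is someone's bit and each $Z$ is a fresh sum of $g$ fair bits. Each is almost surely harmless, so a simulatable suppressor approves them until the accumulated evidence nears its limit. With constant probability the evidence cancels for a long time. The suppressor then publishes a collection that it would never have approved all at once.

**The First Attack:** Suppose that the bits in $Z$ are really 1 with probability $\frac12+\frac1{2g}$. The values are then shifted by $\frac12$ on average, and evidence that appears to cancel points firmly to $x=0$.

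**The Second Attack:** Replace $x$ by a difference $x-x'$. If the evidence keeps cancelling, the difference is almost surely zero, and it becomes safe to publish exactly. Both bits remain fair to an outsider, but each owner knows the other's value.

Merging two linked groups in this way succeeds with a probability that depends on the privacy parameter. To reach the exponent $1/2$, we attach people only loosely to hidden bits, merge the hidden bits freely, and tighten the attachments at the end.

## 4 Framework

### 4.1 Privacy Definition and the Suppressor

The binning is fixed, and the *margins*, meaning all row and column sums, are public. A *transcript* $M$ consists of the margins and the cells released so far. Let $U$ be the uniform distribution on the private bits $X_k$. Probabilities refer to $U$ unless marked otherwise.

**Definition 1** ([11]) *A transcript $M$ is $\epsilon$-private under $D$ if, for every individual $k$ and every $v\in\{0,1\}$,*
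$$\left|1-\frac{P_D(X_k=v\mid M)}{P_D(X_k=v)}\right|\le\epsilon .$$

Under $U$ this says that $|2P(X_k=1\mid M)-1|\le\epsilon$, and we then simply call $M$ *private*. The decisions of a simulatable suppressor depend only on the transcript and on independent randomness. Under any prior, the posterior is therefore that prior conditioned on the released equations.

Let $T$ be the number of cells, margins included. The following is Algorithm 3 of [11] with prior $U$. We give it exact samples and exact posteriors.

**Algorithm NM:** For each cell in turn, draw $n_0=\lceil(T/\delta)\ln(T/\delta)\rceil$ data sets from $U$ conditioned on the transcript. Count those for which releasing the cell would make the transcript non-private. Release the true value if the count is at most $\frac12\ln(T/\delta)$, and suppress it otherwise.

All proofs are in the Appendix.

**Lemma 1** *Let $T\ge e^4$, and let $q$ be the probability, given the transcript, that releasing the examined cell gives a non-private transcript. Then Algorithm NM (a) suppresses the cell with probability at most $n_0q$, and (b) releases it with a non-private result with probability at most $\delta/T$.*

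The next lemma lets us prove privacy after giving the attacker extra information.

**Lemma 2** *Under any distribution, let $M$ be a function of $M^+$, and let $A$ be an event determined by $M$. Let $B$ be the event that the log-odds of $X_k$ given $M^+$ exceed $\epsilon$ in absolute value. Then*
$$P\big(A\text{ and }|2P(X_k=1\mid M)-1|>\epsilon\big)\le 2P(A\cap B)/\epsilon .$$

### 4.2 Tables as Networks

Our tables have at most $N$ individuals, and $T$ is polynomial in $N$. Put $\lambda=\lceil\ln N\rceil$. A probability is *negligible* if it is $N^{-\omega(1)}$. Constants may depend on the fixed parameters $\epsilon,\delta,\gamma$.

Every nonempty cell will contain either one individual, called a *target*, or $g$ individuals, where $g\ge\lambda^{18}$. Apply Lemma 2 with $M^+$ listing all cell values and the suppressor's randomness. By Hoeffding's inequality, a transcript violates the privacy of someone in a cell of size $g$ only with negligible probability. So only targets need attention.

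We specify a table by a directed multigraph. Each vertex is a row. Each edge $e$ is a column with two nonempty cells, in the rows of its head and its tail. The *flow* $F_e$ is the value of the head cell, and to *open* $e$ is to release this value. Given the column sums, knowing a row sum is equivalent to knowing the *excess*, inflow minus outflow, at that vertex.

A *plain edge* has $g$ individuals in both cells. A *target edge* has a target in its head cell and $g$ individuals in its tail cell.

A *reading* of a quantity $r$ is a value $r+Z$, with independent noise $Z\sim\mathrm{Bin}(g,\frac12)$. The column sum of a target edge is one reading of its target. For a plain edge $e$, knowing $r+F_e$ and the column sum is equivalent to two readings of $r$. Their noises are the head value and $g$ minus the tail value. The same holds for $r-F_e$, with head and tail exchanged.

### 4.3 Probes

Let $\ell=\lfloor g/\lambda^4\rfloor$. A *stage* is a plain edge, called its *mask*, in parallel with a directed path of $\ell$ plain edges. A *probe* consists of $S\le\lambda^7$ stages in series.

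We place each probe in parallel with a target edge whose target has value $x$. In Section 5 nothing else meets their common starting vertex, and we put $r=x$. In Section 6 a bit $a$ also flows into that vertex, and we put $r=x-a$. The excesses at that vertex and inside the probe are equivalent to the values
$$r+W_i+F_e,\tag{1}$$
where $W_i$ is the flow on mask $i$ and $e$ ranges over the path of stage $i$.

Opening a mask thus gives $2\ell$ readings of $r$. To analyze a stage whose mask stays closed, we give the attacker its path flows. This leaves two readings, which we call *spare*.

Let $Y_1,\dots,Y_m$, where $m=2\ell i$, be the readings from opening the first $i$ masks. Put
$$H_i=\frac4{g+1}\sum_{j\le m}\Big(Y_j-\frac g2\Big),\qquad \tau_i=\frac{4m}{g+1}.$$

Call the data *typical* if two conditions hold. First, each cell of size $g$ has value within $\lambda\sqrt g$ of $g/2$. Second, in every interval of stages of a probe, the $m'$ path noises have sum within $\lambda\sqrt{m'g}$ of $m'g/2$. By Hoeffding's inequality, atypical data have negligible probability.

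**Lemma 3** *For typical data and $r\in\{-1,0,1\}$, the following hold uniformly.*

*(a) One reading changes the log-likelihood ratio of any two values in $\{-1,0,1\}$ by $O(\lambda^{-8})$. So the spare readings of a probe together change it by $o(1)$.*

*(b) The likelihood of $\rho\in\{-1,0,1\}$ given $Y_1,\dots,Y_m$ is proportional to $\exp(\rho H_i-\rho^2\tau_i/2+o(1))$.*

*(c) One stage changes $H_i$ and $\tau_i$ by $o(1)$, and $|H_i-r\tau_i|\le2\lambda\sqrt{\tau_i}$.*

## 5 Inexact Priors

Call $D$ *$\eta$-close* if its bits are independent and $|P_D(X_k=1)-\frac12|\le\eta$ for every $k$.

**Theorem 1** *Fix $\epsilon,\delta,\gamma\in(0,1)$. There are $C,c>0$ such that, for all large $N$ and all $\eta$ with $C/\sqrt N\le\eta\le(\ln N)^{-19}$, there exist a table of at most $N$ individuals, a fixed order of its cells, and an $\eta$-close $D$ with the following properties.*

1. *Under each of $U$ and $D$, the margins alone are $\epsilon$-private except with negligible probability.*
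2. *Let $M$ be the output of Algorithm NM, run in this order on data drawn from $D$. With probability at least $1-\gamma$, at least $c\eta^2N$ individuals have $P_D(X_k=0)=\frac12$ and $P_D(X_k=0\mid M)\ge1-\gamma$.*

At the top of the range, a vanishing error exposes $N/\mathrm{polylog}\,N$ people. At the bottom, the error has the order of the sampling error in a proportion estimated from $N$ records. A standard argument shows that this lower end is optimal up to a constant factor.

**Theorem 2** *Let $\epsilon\in(0,1)$. Suppose that a suppressor on at most $N$ individuals is $\epsilon$-private with probability at least $1-\delta$ under $U$. Let $D$ be $\eta$-close, with $\theta=(2\eta^2N)^{1/4}\le\frac14$. Then under $D$ the same suppressor is $(\epsilon+O(\theta))$-private with probability at least $1-\delta-O(\theta)$.*

## 6 Insiders

From now on the data really are drawn from $U$.

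**Definition 2** *A transcript links a set of individuals if, for any two of them, $X_j\oplus X_k$ takes the same value in all data sets consistent with it.*

Any member of a linked set can deduce the values of all the others. Fixed suppression patterns do not have this weakness.

**Theorem 3** *Let $\epsilon<1$. Suppose that the margins and a fixed set of cells are released, and that the result is private with probability greater than $\frac12$. Then no private output links two individuals.*

Simulatable suppressors, although they never see a value before approving it, behave very differently.

**Theorem 4** *Fix $\epsilon,\delta\in(0,1)$. For all large $N$ there are a table of at most $N$ individuals and a deterministic simulatable suppressor such that, except with negligible probability under $U$:*

1. *The margins and all later transcripts of this suppressor are $\epsilon$-private.*
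2. *Its output links a set of at least $\sqrt N\exp(-O((\log\log N)^2))$ individuals. The set depends on the data, and the links are linear consequences of the released values.*
3. *If Algorithm NM examines cells in the adaptive order in which this suppressor releases them, it releases every one of them.*

If Algorithm NM then examines the remaining cells, the links persist. By Lemma 1(b), its final output is private with probability at least $1-\delta-o(1)$.

We now give the construction. Let $g$ be the least odd integer with $g\ge\lambda^{18}$. A *component* is a subnetwork that meets the rest only in two terminals. Its *record* consists of its column sums, the excesses at its other vertices, and its opened flows.

### 6.1 Coins

We first need bits that belong to nobody and so may be revealed freely.

**Lemma 4** *There is a component of $\exp(O(\log^2\lambda))$ plain edges, with a rule for opening edges that uses only its record, which declares success except with negligible probability. On success, the net flow through it is a known integer plus a value $f$. Given the record, $f$ determines all its flows, the values $0$ and $1$ are equally likely, and $P(f\notin\{0,1\})$ is negligible.*

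We call this component a *coin*. We subtract the known integers from the excesses and treat a coin as an edge with flow $f$. To open it is to open all its edges.

Let $E$ be the event that all coins succeed and take values in $\{0,1\}$. Its complement has negligible probability, and we condition on $E$ in what follows. Given their records, the coins are then independent fair bits, independent of all other edges.

### 6.2 Beads

**Constructing a bead:** A bead has terminals $u,v$ and inner vertices $u',v'$, joined as follows:

- a coin $a$ from $u$ to $u'$;
- a target edge with value $x$, and a probe with $S=\lambda^7$ stages, both from $u'$ to $v'$;
- a coin $y$ from $v'$ to $v$;
- a constant number $\kappa$ of *bridges* between $u$ and $v'$.

A bridge has two new vertices and five coins. Coins $f_1$ from $u$ and $f_2$ from $v'$ enter the first vertex. A coin $w$ runs from the first vertex to the second. Coins $f_3$ to $u$ and $f_4$ to $v'$ leave the second. The net flow from $u$ into the bridge is $t=f_1-f_3$.

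The inner excesses of the bead are equivalent to the values (1), with $r=x-a$, together with the amounts by which the following equations fail:
$$f_1+f_2=w=f_3+f_4\ \text{ in each bridge},\qquad y=a+t_1+\dots+t_\kappa.\tag{2}$$
The bead is *eligible* if (2) holds and the column sum of its target edge is $(g+1)/2$. This has probability at least $2^{-5\kappa-2}/(g+1)$. Given eligibility, $x$ is fair and independent of the coins, which are uniform over the solutions of (2).

A bridge has five solutions. One is all zero. The other four have $w=1$ and $t=-1,0,0,1$. Let $\pi$ be the law of a sum of $\kappa$ independent variables equal to $-1,0,1$ with probabilities $\frac15,\frac35,\frac15$. Then $(a,y)$ has weight proportional to $\pi(y-a)$, so each of $a$ and $y$ is fair. By the local central limit theorem we can fix $\kappa$ so that
$$|\ln(\pi(0)/\pi(1))|\le\epsilon/4.\tag{3}$$
Thus $y$ says little about $a$. Yet if every $w$ turns out to be zero, then $a=y$.

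**Preparing a bead:** Leave ineligible beads alone. In an eligible bead, open the masks in order, and after mask $i$ compute
$$h_i=\ln\frac{1+e^{H_i-\tau_i/2}}{1+e^{-H_i-\tau_i/2}}.$$
Abandon the bead as soon as $|h_i|>\epsilon/4$. If this never happens, open the rest of the probe, which discloses $r$. The bead is then *live* if $r=0$.

**Lemma 5** *(a) An eligible bead becomes live with probability bounded below by a positive constant. Given the record of a live bead, its target and coins are uniform over the solutions of (2) with $x=a$.*

*(b) For typical data and any bead, the log-odds of $x$ given the record, the path flows of stages with closed masks, and $y$ are at most $\epsilon$ in absolute value.*

### 6.3 The Suppressor

**Constructing the table:** Take $K$ beads, where $K$ is a power of two. Add $\log_2K+1$ complete binary trees of arbitrarily directed plain edges. Each tree has its own inner vertices and has the $2K$ bead terminals as its leaves. Take $K$ as large as the bound $N$ permits, so that $K=N\exp(-O(\log^2\lambda))$.

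**Phase 1:** Prepare all coins, halting if one fails. Then prepare all beads.

**Phase 2:** A *strand* is a chain of live beads, joined by tree paths, in which every $y$ is known to equal a specified one of $s$ and $1-s$, for a single hidden bit $s$. At each of its two ends it has an *output*. This is the bit which, up to a known constant, is the net flow that it delivers there. The two outputs are complementary. Initially every live bead is a strand, with outputs $y$ at $v$ and $1-y$ at $u$.

The *bias* of an end is the log-odds of its output, given the records of the strand's beads and the information from its joins. While there are at least $\lambda^{10}$ strands, perform the following round with the next unused tree.

1. Discard one strand if their number is odd. Choose an end of nonnegative bias on each remaining strand.
2. Keep the tree edges that have an odd number of chosen leaves below them. Each inner vertex meets zero or two kept edges, so these edges form vertex-disjoint paths pairing the chosen ends.
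3. Open the other edges of this tree, and all edges of later trees that meet a chosen end.
4. For a path joining outputs $s_1$ and $s_2$, its excesses and column sums now amount to $s_1+s_2$ and two readings of $s_1$ per edge. Join the strands if $s_1+s_2=1$ and these readings have log-likelihood ratio at most $\lambda^{-6}$ in absolute value. Otherwise discard both.

A joined strand has the complementary outputs $1-s_1$ and $s_1$. Each round at least halves the number of strands, so the last tree is never used in this phase.

**Phase 3:** Choose a surviving strand, halting if there is none. Close it into a cycle with the path between its ends in the last tree. Open all tree edges off this cycle, and then every coin $w$ in the beads on the cycle. Call such a bead *tight* if all its coins $w$ are zero. In tight beads, open the remaining bridge coins.

The targets of the tight beads form the linked set.

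## 7 Conclusions and Future Work

Simulatability ensures that a refusal reveals nothing. It still lets a suppressor select, in small steps, releases that look safe under its own prior, and such releases can be very fragile. The algorithm of [11] needs its prior to within order $N^{-1/2}$ in the worst case. With an adaptive order, even an exact prior does not protect against one insider.

We have not shown that the exponent $1/2$ in Theorem 4 is optimal, nor that $\eta^2N$ is the largest possible number of exposures in Theorem 1. We also do not know whether Algorithm NM can link polynomially many people when its order is fixed in advance.

## 8 Appendix

We use the following consequence of Donsker's theorem for triangular arrays. Consider random walks with i.i.d. centered steps, whose maximum step size tends to zero and whose total variance tends to a finite constant. The probability that the walk stays within any fixed positive distance of zero is bounded below by a positive constant. We call this the *confinement bound*.

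**Proof of Lemma 1:** Suppression requires at least one unsafe sample, which gives (a). Part (b) is immediate if $q\le\delta/T$. Otherwise the count is binomial with mean $n_0q\ge\ln(T/\delta)$. By Chebyshev's inequality, the cell is released with probability at most $4/(n_0q)$. Given the transcript, this decision is independent of the true value. The probability in (b) is therefore at most $4/n_0\le\delta/T$. ∎

**Proof of Lemma 2:** Outside $B$ we have $|2P(X_k=1\mid M^+)-1|\le\tanh(\epsilon/2)\le\epsilon/2$. Averaging gives
$$|2P(X_k=1\mid M)-1|\le\epsilon/2+P(B\mid M).$$
Now apply Markov's inequality to $\mathbf 1_AP(B\mid M)$. ∎

**Proof of Lemma 3:** For a reading $Y$, the likelihood ratio of $\rho+1$ to $\rho$ is
$$\binom g{Y-\rho-1}\Big/\binom g{Y-\rho}=\frac{1+z}{1-z},\qquad z=\frac{2(Y-\rho)-g-1}{g+1}=O(\lambda/\sqrt g).$$
This gives (a). The logarithm of the ratio is $2z+O(|z|^3)$, and the terms $2z$ sum to $H_i-(\rho+\frac12)\tau_i$. Since $m\le2g\lambda^3$, the errors sum to $O(\lambda^6/\sqrt g)=o(1)$. This gives (b).

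Typicality gives $|H_i-r\tau_i|\le4\lambda\sqrt{mg}/(g+1)\le2\lambda\sqrt{\tau_i}$. One stage adds at most $8\lambda^{-4}$ to $\tau_i$. The same bound, applied to that stage, shows that it changes $H_i$ by $O(1/\lambda)$. ∎

**Proof of Theorem 1:** *The instance.* Choose a constant $R$ with $e^{1-R/2}\le\gamma^2/4$. Put $g=\lceil1/(2\eta)\rceil$, which exceeds $\lambda^{18}$ for large $N$. Let $S=O(\lambda^4)$ be least with $\tau_S\ge R$.

A *block* is a target edge in parallel with a probe of $S$ stages. It has $(1+o(1))Rg^2/4\le Rg^2$ individuals. The table consists of $K=\lfloor N/(Rg^2)\rfloor$ disjoint blocks. For large $C$ we have $K\ge\eta^2N/(2R)\ge C^2/(2R)$. The order lists the head cells of the masks first, block by block and stage by stage.

Under $D$, individuals in head cells of path edges are 1 with probability $\frac12+\frac1{2g}$. Those in tail cells of path edges are 1 with probability $\frac12-\frac1{2g}$. All others are fair. Each path noise is then $\mathrm{Bin}(g,\frac12+\frac1{2g})$, with mean $(g+1)/2$.

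On one block, $E_U[(D/U)^2]\le(1+g^{-2})^{Rg^2}\le e^R$. By Cauchy–Schwarz,
$$P_D(A)\le\sqrt{e^RP_U(A)}\tag{4}$$
for every event $A$ that depends only on one block and on independent randomness.

*The margins.* Let $M_i$ consist of a block's margins and its first $i$ masks. Let $M_i^+$ add the path flows of the other stages. By Lemma 3, for typical data the target's log-odds under $U$ given $M_i^+$ are
$$H_i-\tau_i/2+o(1).\tag{5}$$
For $i=0$ this is $o(1)$. The same holds under $D$, because the masks and the target edge are unbiased. By (4), atypical data have negligible probability under $D$ as well. Under $D$ all priors are $\frac12+o(1)$, and the bits within each cell are identically distributed. Lemma 2, with $\epsilon/2$ in place of $\epsilon$, therefore proves part 1 both for targets and for the other individuals.

*The algorithm's behavior.* Let $A_i$ be the event that $|H_j-\tau_j/2|\le\epsilon/2$ for all $j\le i$. It is determined by $M_i$. By (5), Lemma 3(c) and Lemma 2,
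$$P_U(A_i\text{ holds and }M_{i+1}\text{ is not private})\ \text{ is negligible}.\tag{6}$$

Define the *isolated run* on a block by applying Algorithm NM to its masks, with the same $T$, but checking only that block's individuals. Posteriors factor over blocks. Hence the real run can be coupled to agree with the independent isolated runs for as long as all their transcripts are private under $U$.

Say that a block *misbehaves* if one of the following occurs:

- its data are atypical;
- some transcript of its isolated run is not private under $U$;
- for some $i$, the run releases masks $1,\dots,i$, the event $A_i$ holds, and the run suppresses mask $i+1$.

By part 1, (6) and Lemma 1, this has probability at most $2S/T$ under $U$. The table has at least $KS\ell$ rows and at least $KS\ell$ columns, so $T\ge(KS\ell)^2$. By (4), the probability under $D$ that any block misbehaves is at most $K\sqrt{2e^RS/T}=o(1)$.

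*The exposures.* Under $D$ and given $x=0$, the sequence $H_i-\tau_i/2$ is a centered random walk with variance $(1+o(1))\tau_i$. Apply the confinement bound, taking individual bits as steps. It gives $P_D(A_S)\ge c_0$ for a constant $c_0>0$ that depends only on $\epsilon$ and $R$.

These events are independent across blocks. So for large $C$ and $N$, with probability at least $1-\gamma/2$, no block misbehaves and $A_S$ holds in at least $c_0K/2$ blocks. All masks of those blocks are released.

Replacing $U$ by $D$ multiplies the likelihood ratio of $x=1$ to $x=0$ by $(g-1)/(g+1)$ for each of the $2\ell S$ path readings. This adds $-\tau_S/2+o(1)$ to (5). In the blocks just found, the true log-odds are therefore at most
$$\epsilon/2-R/2+o(1)\le1-R/2.$$
Their targets have posterior probability at most $\gamma^2/4$ of being 1.

Finally, condition on the transcript at this point, and consider all targets whose posterior is this small. The remaining cells are now examined, and each posterior evolves as a martingale under $D$. Each of these ends above $\gamma$ with probability at most $\gamma/4$. By Markov's inequality, half or more do so with probability at most $\gamma/2$. Part 2 follows with $c=c_0/(8R)$. ∎

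**Proof of Theorem 2:** We have $\mathrm{KL}(D\|U)\le4\eta^2N$. By Pinsker's inequality, the two joint laws of $(X,M)$ are within total variation distance $\theta^2$. By the triangle inequality,
$$\sum_{M,X}P_D(M)\,|P_D(X\mid M)-P_U(X\mid M)|\le\sum_{M,X}|P_D(X,M)-P_U(X,M)|+\sum_M|P_D(M)-P_U(M)|\le4\theta^2 .$$
So, except with $D$-probability $\delta+\theta^2+2\theta$, the output is private under $U$ and the two posteriors are within distance $\theta$. In that case
$$|P_D(X_k=v\mid M)-P_D(X_k=v)|\le\epsilon/2+\theta+\eta.$$
Divide by $P_D(X_k=v)\ge\frac12-\eta$ and use $\eta\le\theta$. ∎

**Proof of Theorem 3:** Write the release as $QX=b$, where the matrix $Q$ is fixed. It is the incidence matrix of a union of two laminar families, namely the rows together with the released cells, and the columns. It is therefore totally unimodular, as also noted in [11]. Hence $\{z\in[0,1]^N:Qz=b\}$ is the convex hull of the consistent data sets.

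If the output is private, the average of these data sets lies in the open cube. Their affine hull is then all of $\{z:Qz=b\}$. If $j$ and $k$ are linked, one of $z_j-z_k$ and $z_j+z_k$ is constant on this space, and so lies in the row space of $Q$.

That difference or sum is then disclosed for every data set. With probability $\frac12$ it takes an extreme value, which reveals both bits. So the release is private with probability at most $\frac12$, a contradiction. ∎

**Proof of Lemma 4:** Let $\mu_j$ be the law on the integers with
$$\mu_j(f)\ \propto\ \binom g{f+(g-1)/2}^{2^j}.$$
We construct level-$j$ *candidates* that are *good* with probability at least $1/(2g+1)$. Goodness is determined by the record. Given the record of a good candidate, its net flow minus a known integer has law $\mu_j$ and determines all its flows.

A level-1 candidate is a plain edge. It is good if its column sum is $g$, which has probability $\binom{2g}g4^{-g}\ge1/(2g+1)$. Its flow minus $(g-1)/2$ then has law $\mu_1$.

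A level-$j$ *source* consists of $(2g+1)\lambda^2$ level-$j$ candidates in parallel. Keep the first good one, and open all edges of the others. The source fails with probability at most $e^{-\lambda^2}$. Otherwise it inherits the value of the kept candidate.

A level-$(j+1)$ candidate consists of two level-$j$ sources in series. If both succeed, the excess at the middle vertex gives the difference of their values. The candidate is good if this difference is zero. Since $\sum_f\mu_j(f)^2\ge1/(g+1)$, it is good with probability at least
$$(1-e^{-\lambda^2})^2/(g+1)\ge1/(2g+1).$$
The common value then has law $\mu_{j+1}$.

The coin is a source of level $J=\lceil\log_2(g\lambda^2)\rceil=O(\log\lambda)$. It has $\lambda^{O(J)}$ edges. We have $\mu_J(0)=\mu_J(1)$, and the remaining mass is at most $g\big(\frac{g-1}{g+3}\big)^{2^J}\le ge^{-\lambda^2}$. ∎

**Proof of Lemma 5:** As a function of $H_i$, the quantity $h_i$ is odd and has derivative in $[0,1]$. Its derivative in $\tau_i$ is at most $\frac12$ in absolute value. In particular $|h_i|\le|H_i|$. Also, $|H_i|\le\tau_i/4$ implies $|h_i|\le e^{-\tau_i/4}$.

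(a) Given eligibility, $r=0$ with probability $\frac12$, independently of the probe's noises. Condition on this. Fix a constant $\tau^*\ge16$ with $e^{-\tau^*/4}\le\epsilon/4$, and let $i^*$ be the first stage with $\tau_{i^*}\ge\tau^*$. By the confinement bound, $|H_i|\le\epsilon/4$ for all $i\le i^*$ with probability bounded below.

By Hoeffding's lemma, both sequences $\exp(\pm H_i/2-\tau_i/8)$ are supermartingales. On the event just described, they are at most $e^{(1-\tau^*)/8}\le\frac14$ at stage $i^*$. By the maximal inequality, with conditional probability at least $\frac12$ neither exceeds 1 afterwards. Then $|H_i|\le\tau_i/4$ for all $i>i^*$, so the bead is never abandoned and becomes live.

In a live bead the whole probe is open. The record then constrains the target and the coins only through eligibility and $x=a$, which gives the uniform law.

(b) In an ineligible bead, $x$ is seen only through its own column and the spare readings of $x-a$. For every value of the coins, Lemma 3(a) gives log-odds $o(1)$.

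In a bead abandoned at stage $i$, the pair $(x,a)$ has weight proportional to
$$\pi(y-a)\exp\big((x-a)H_i-(x-a)^2\tau_i/2+o(1)\big).$$
By (3), the log-odds of $x$ are within $\epsilon/4+o(1)$ of $h_i$. Since $|h_{i-1}|\le\epsilon/4$, Lemma 3(c) gives $|h_i|\le\epsilon/4+o(1)$. The total is less than $\epsilon$.

In an eligible bead that is never abandoned, $\tau_S=\Theta(\lambda^3)$, so $H_S=(r+o(1))\tau_S$ by Lemma 3(c). If $r=\pm1$, then $|h_S|$ would tend to infinity. Hence $r=0$ and the bead is live. The log-odds given $y$ are $\pm\ln(\pi(0)/\pi(1))$, and (3) applies. ∎

**Proof of Theorem 4:** All decisions use only margins and opened flows, so the suppressor is simulatable.

*The linked set.* By Lemma 5(a) and a Chernoff bound, Phase 1 yields $K_0=\Omega(K/g)$ live beads except with negligible probability. Their ends have bias zero.

To analyze a round, condition only on the bead records and on the information from step 4 of earlier rounds. These determine all choices made so far. They constrain each current strand only through its own edges, and they do not involve the unused trees. So the bits of the strands are conditionally independent, with the stated biases.

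Suppose that two chosen ends with biases $b_1,b_2\ge0$ are joined. The log-odds of $s_1$ become $b_1-b_2$, plus a term of absolute value at most $\lambda^{-6}$. Since $|b_1-b_2|\le\max(b_1,b_2)$, all biases stay $O(\lambda^{-5})$ throughout the $O(\lambda)$ rounds.

Each pair therefore has $s_1+s_2=1$ independently, with probability at least $\frac12-\lambda^{-2}$. A tree path has $O(\lambda)$ edges, so by Lemma 3(a) the other condition in step 4 always holds for typical data. By Hoeffding's inequality, except with negligible probability, every round that starts with $n\ge\lambda^{10}$ strands ends with at least
$$\lfloor n/2\rfloor\big(\tfrac12-\lambda^{-2}\big)-\lambda\sqrt n\ \ge\ \tfrac n4\,(1-3\lambda^{-2}).$$
Thus some strand survives. If there are $d$ rounds, then $K_04^{-d}(1-3\lambda^{-2})^d<\lambda^{10}$. Since $d=O(\lambda)$, the number of beads on the cycle is
$$2^d\ \ge\ \sqrt{K_0/(2\lambda^{10})}\ =\ \sqrt N\exp(-O(\log^2\lambda)).$$

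Given the strand's bit $s$, its beads are independent. Each is tight with probability $5^{-\kappa}/(\pi(0)+\pi(1))\ge5^{-\kappa}$. So a constant fraction are tight, except with negligible probability.

In a tight bead, the released values imply the linear equations $x=a$, $y=a+\sum_it_i$, and $t_i=0$ for every $i$. The joins imply linearly that each $y$ on the cycle is a specified one of $s$ and $1-s$. These equations hold for every consistent data set, whether or not it lies in $E$. Hence any two targets of tight beads satisfy a known equation $X_j=X_k$ or $X_j+X_k=1$. This proves part 2.

*Privacy.* Let $M^+$ consist of the final transcript, the path flows of all stages with closed masks, and the indicator of $E$. Assume that $E$ holds, the data are typical, and a strand survives. We now condition on all of $M^+$, including every margin.

All tree edges off the cycle are open, so the posterior factors over the cycle and the individual beads off it. For a bead off the cycle, the excesses at its terminals add exactly the value $y$ to its record. Lemma 5(b) bounds its target's log-odds by $\epsilon$.

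On the cycle, the closing path adds $O(\lambda)$ readings of $s$. So before any bridge coins are opened, $s$ has log-odds $o(1)$. Given $s$, the beads are independent and uniform over the solutions of (2) with $x=a$ and the prescribed $y$.

In every bead on the cycle, complement $x$, $a$ and $y$. In every bridge of these beads, exchange $f_1$ with $f_2$ and $f_3$ with $f_4$. This fixes $w$, and it sends $t$ to
$$f_2-f_4=(w-f_1)-(w-f_3)=-t.$$
The map is therefore a bijection between the configurations with $s=0$ and those with $s=1$. It preserves every coin value opened in Phase 3, because all bridge coins of a tight bead are zero.

It follows that these openings leave the log-odds of $s$ unchanged. It also follows that every target on the cycle satisfies
$$P(x=1\mid s=0,M^+)=1-P(x=1\mid s=1,M^+).$$
Hence
$$|2P(x=1\mid M^+)-1|\le|2P(s=1\mid M^+)-1|=o(1).$$

Every transcript of the suppressor is a function of $M^+$. Lemma 2, with a union bound over individuals and steps, proves part 1.

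*Approval by Algorithm NM.* Let $M_j$ be our suppressor's transcript after $j$ releases. By Lemma 1(a), the probability that Algorithm NM first refuses at step $j$ is at most $n_0P(M_j\text{ is not private})$. This is negligible by part 1, and there are at most $T$ steps. This proves part 3. ∎
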